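\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\y}{\mathbf{y}}

\title{Chinese Restaurant Game with Imperfect Signals: When the Equilibrium Grouping Is Still Reached}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Chinese restaurant game, $N$ customers with a common utility function choose tables one after another, and each is hurt by everyone who shares his table. Wang, Chen and Liu proved that, with perfect signals, some subgame perfect equilibrium ends in a Nash grouping of the simultaneous game. We extend this theorem to imperfect signals and to all equilibria, for finitely many states and signal values. When signals are revealed, a customer whose belief in a state passes an explicit threshold never moves the restaurant away from that state's Nash groupings. The threshold is sharp, and depends on the numbers of customers and tables only through utility differences. In the symmetric two-table model with rational size ratio, we determine the exponent of the probability of missing the Nash grouping, except for two residue classes of $N$ where ties occur. When only actions are observed, we consider conditionally i.i.d.\ signals, smooth utilities such as an equal split of the table, and customers who tremble with a small probability $\varepsilon>0$. If the states have linearly independent signal distributions, every equilibrium reaches the Nash shares of the true state with mean square error $O(1/(N\varepsilon))$. If they do not, convergence fails in some restaurant.
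\end{abstract}

\section{Introduction}
Agents who share resources of unknown quality have two things to predict. A user selecting a wireless channel, for example, needs to estimate how good each channel is and also how many users will end up on it. The two questions are linked, because later users will know more than he does and may move to his channel just when it turns out to be good.

Wang, Chen and Liu \cite{wcl} introduced the Chinese restaurant game to study this mixture of social learning and negative network externality. Their main theorem \cite[Theorem 5]{wcl} assumes that the table sizes are known. It says that the sequential game has a subgame perfect equilibrium whose final grouping is an \emph{equilibrium grouping}, that is, the grouping of a pure Nash equilibrium of the simultaneous game. For imperfect signals they give a recursion for the best responses and simulate it, but they prove nothing about the final grouping.

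The obstacle is that a customer who is almost sure of the state may still fear that a successor will overfill his table, and that successor may do so out of the same fear. A direct backward induction loses a factor at each layer of this reasoning. When signals are private there is a second obstacle, since a herd may stop the flow of information altogether.

We prove three results, each of which holds in every equilibrium. States and signal values are finite in number, and customers share one utility function.
\begin{enumerate}
\item Suppose that signals are revealed, as in \cite{wcl}, with an arbitrary joint distribution. The number of misplaced customers is at most the number whose belief in the true state fails an explicit and sharp threshold (Theorem \ref{thm_main}). With perfect signals nobody fails it, so the theorem of \cite{wcl} is a special case.
\item Suppose that signals are conditionally i.i.d.\ and hidden, that utilities satisfy a regularity condition met by $U=R/n$, and that customers tremble with a small probability $\varepsilon>0$. If the signal distributions are linearly independent, the final shares have mean square error $O(1/(N\varepsilon))$ (Theorem \ref{thm_hidden}). For two states this covers every informative signal, however weak. Linear independence is also necessary for the conclusion to hold in all such restaurants (Theorem \ref{thm_converse}).
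\item In the two-table restaurant simulated in \cite{wcl}, with rational size ratio and $N$ outside two residue classes, we find the exact exponent of the probability of missing the equilibrium grouping (Theorem \ref{thm_exp}). Depending on $N$, it is either the best exponent of any strategy profile or half of it.
\end{enumerate}

Section \ref{sec_rel} reviews earlier work and Section \ref{sec_sys} sets up the model. The three results are proved in Sections \ref{sec_rev}, \ref{sec_hid} and \ref{sec_two}. Section \ref{sec_con} concludes.

\section{Related Works}\label{sec_rel}
With perfect signals the game is a sequential congestion game, and stronger results than that of \cite{wcl} are known. Milchtaich \cite{milchtaich} showed that some subgame perfect outcome is a Nash equilibrium even when utilities are player-specific. Groenland and Sch\"afer \cite{gs} showed that subgame perfect outcomes and Nash equilibria coincide in generic symmetric games on extension-parallel networks. Both works assume complete information. We remove that assumption, while keeping the common utilities and parallel tables of \cite{wcl}.

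Without externalities, bounded private signals can produce wrong herds \cite{bhw,ss}. Eyster, Galeotti, Kartik and Rabin \cite{egkr} showed that congestion costs can make learning virtually complete, much as prices do in \cite{az}. The economic force in Section \ref{sec_hid} is the same. In \cite{egkr}, however, an agent is hurt only by his predecessors, so he need not consider how later agents react to him.

The closest work in which later agents matter is that of Monz\'on \cite{monzon}. He allows general payoff interdependence among agents who are uncertain of their positions and sample earlier actions. He obtains ex post optimal actions with signals of unbounded strength. With bounded signals, his guarantee becomes exact only as the signals become more informative. Theorem \ref{thm_hidden} is restricted to congestion, but its error vanishes for a fixed bounded signal. The utility $R/n$ also describes parimutuel betting, where Koessler, Noussair and Ziegelmeyer \cite{knz} showed that the separating equilibrium disappears in long sequential games. Hall and Kleinberg \cite{hk} study information and crowding with public signals and a single valuable option.

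Several of our tools are borrowed. That noise makes most players negligible is the idea of \cite{flp,as}, and rare mistakes serve a similar purpose in \cite{monzon}. Bounding the informative periods by the chain rule for entropy follows Gossner \cite{gossner}. The example in Theorem \ref{thm_converse} is modeled on the non-separable securities of Ostrovsky \cite{ostrovsky}.

\section{System Model}\label{sec_sys}
There are $K\ge2$ tables and $N$ customers. The state $\theta\in\{1,\dots,L\}$ has prior probabilities $g_{0,l}>0$. Customers move in the order $1,\dots,N$. Customer $i$ receives a signal $s_i$ from a finite set $S$ and takes a table $x_i$. We write $\n_i=(n_{i,1},\dots,n_{i,K})$ for the grouping he finds on arrival and $\n=(n_1,\dots,n_K)$ for the final grouping. Everyone at table $j$ receives $u_j(\theta,n_j)$, where $u_j(l,m)$ is nonincreasing in $m\in\{1,\dots,N\}$. The model of \cite{wcl} is the case $u_j(l,m)=U(R_j(l),m)$, with $R_j(l)$ the size of table $j$ in state $l$.

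\subsection{Distance from the Equilibrium Grouping}
\begin{dfn}
A grouping $\n^*$ of $N$ customers is an \emph{equilibrium grouping} of state $l$ if
\begin{equation}\label{eq_ne}
u_j(l,n_j^*)\ge u_k(l,n_k^*+1)\quad\text{whenever } n_j^*>0 \text{ and } k\ne j.
\end{equation}
For a grouping $\n'$ of at most $N$ customers, let $d_l(\n')=\min_{\n^*}\sum_j(n'_j-n_j^*)^+$, where $\n^*$ ranges over the equilibrium groupings of state $l$.
\end{dfn}

Thus $d_l(\n)$ is the least number of customers who must change tables to produce an equilibrium grouping. Seating one more customer raises $d_l$ by $0$ or $1$.

Fix $l$. Call a pair $(j,m)$ with $1\le m\le N$ a \emph{seat} of value $u_j(l,m)$, and say that $\n'$ occupies the first $n_j'$ seats of table $j$. Let $\lambda_l$ be the $N$-th largest of the $KN$ values, counted with multiplicity. A seat is \emph{high}, \emph{marginal} or \emph{low} according as its value is above, equal to or below $\lambda_l$. There are $H<N$ high seats and at least $N-H$ marginal ones. Condition (\ref{eq_ne}) says that no vacant seat is worth more than an occupied one. Hence the equilibrium groupings are exactly those that occupy all high seats and $N-H$ marginal seats.

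\begin{lem}\label{lem_dist}
If $\n'$ occupies $c$ low seats and $c'$ marginal seats, then $d_l(\n')=c+(c'-(N-H))^+$.
\end{lem}
\begin{proof}
The sum $\sum_j(n_j'-n_j^*)^+$ counts the seats occupied by $\n'$ and not by $\n^*$, so it is at least the stated value. At each table the seats come in the order high, marginal, low. Therefore every feasible division of $N-H$ marginal seats among the tables gives an equilibrium grouping. Choose a division that is at least that of $\n'$ at every table if $c'\le N-H$, and at most that of $\n'$ at every table otherwise. This attains the stated value.
\end{proof}

\subsection{Large Restaurants}
The following condition is used only when we let $N$ grow.

\begin{dfn}
A restaurant is \emph{regular} if $u_j(l,m)=\kappa_Nv_j(l,m/N)$ with $\kappa_N>0$, where each $v_j(l,\cdot)$ is a fixed continuously differentiable function on $(0,1]$ with negative derivative, and $v_j(l,y)$ tends to $+\infty$ as $y\to0$, at most polynomially in $1/y$. The \emph{equilibrium shares} $\y^*(l)$ are the positive numbers with sum one at which all $v_j(l,y_j^*(l))$ take a common value $\lambda^*(l)$.
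\end{dfn}

The shares exist and are unique by continuity and strict monotonicity. The utility $U=R/n$ with positive sizes is regular, with $y_j^*(l)=R_j(l)/\sum_kR_k(l)$. In a regular restaurant every equilibrium grouping satisfies
\begin{equation}\label{eq_round}
Ny_j^*(l)-1\le n_j^*\le Ny_j^*(l)+K-1 .
\end{equation}
Indeed, if $n_j^*+1<Ny_j^*(l)$, then some $k$ has $n_k^*>Ny_k^*(l)$, and a customer at $k$ gains by moving to $j$. The upper bound follows by summing the lower bounds for the other tables.

\section{Sequential Game with Revealed Signals: How Much Confidence Is Enough}\label{sec_rev}
Here customer $i$ observes the \emph{history} $(x_1,\dots,x_{i-1},s_1,\dots,s_i)$ and holds the belief $g_{i,l}=\Pr(\theta=l\mid s_1,\dots,s_i)$. The joint distribution of the state and the signals is arbitrary. A history may contain any choices, together with any signal sequence of positive probability.

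\begin{dfn}
A profile of possibly mixed strategies is a \emph{subgame perfect equilibrium} if, at every history, each table chosen with positive probability maximizes the mover's expected utility.
\end{dfn}

Such equilibria exist by backward induction, and the recursion of \cite{wcl} computes one.

Let us first look at two tables. Once one of them has its equilibrium number of customers, the other cannot exceed its own number, so choosing it is safe whatever the successors do. With three tables no choice need be safe in this sense. We use a different protection: a successor who joins a customer's table receives the same utility as he does, so any guarantee for the successor is also a guarantee for him.

\subsection{Utility That a Customer Can Secure}
\begin{lem}\label{lem_secure}
Fix a subgame perfect equilibrium and a nonzero $\mathbf a\in\{0,\dots,N\}^K$. Put $\phi(w)=\min_{j:a_j>0}u_j(w,a_j)$. At every history of customer $i$ with
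\begin{equation}\label{eq_room}
\sum_j(a_j-n_{i,j})^+\ge N-i+1,
\end{equation}
his equilibrium expected utility is at least $\sum_wg_{i,w}\phi(w)$.
\end{lem}
\begin{proof}
We use backward induction on $i$. One move lowers the left side of (\ref{eq_room}) by at most one, so (\ref{eq_room}) holds at all later histories as well.

By (\ref{eq_room}) there is a table $k$ with $n_{i,k}<a_k$. Let customer $i$ choose $k$, and let the others follow the equilibrium. If nobody joins $k$ afterwards, he receives $u_k(\theta,n_{i,k}+1)\ge u_k(\theta,a_k)\ge\phi(\theta)$. This settles the case $i=N$.

Otherwise let $t>i$ be the first customer to join $k$. Condition on the history of $t$ and on his choice of $k$. The state then has distribution $(g_{t,w})_w$. Since $k$ is a best response of $t$, the conditional expectation of $u_k(\theta,n_k)$ is the equilibrium expected utility of $t$. By induction it is at least the conditional expectation of $\phi(\theta)$.

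These conditioning events, together with the event that nobody joins, partition the outcomes. Summing over them shows that table $k$ gives customer $i$ at least $\sum_wg_{i,w}\phi(w)$. His best response gives no less.
\end{proof}

\subsection{Equilibrium Grouping Under Imperfect Signals}
Let $\delta_l$ be the smallest distance from $\lambda_l$ to a different seat value of state $l$. If there is no such value, then $d_l\equiv0$ and any $\delta_l>0$ will do. Let $\omega_w$ be the difference between the largest and smallest seat values of state $w$.

\begin{dfn}
Customer $i$ is \emph{$l$-confident} if
\begin{equation}\label{eq_conf}
\delta_l\,g_{i,l}>\sum_{w\ne l}\omega_w\,g_{i,w}.
\end{equation}
\end{dfn}

Confidence depends on the signals only, and not on the equilibrium. Let $b_l=\min_jn_j^*$ for a fixed equilibrium grouping $\n^*$ of state $l$.

\begin{thm}\label{thm_main}
Consider any subgame perfect equilibrium of the game with revealed signals, and any state $l$. At every history where the mover is $l$-confident, each table he chooses with positive probability leaves $d_l$ unchanged. Consequently, with probability one,
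\begin{equation}\label{eq_main}
d_l(\n)\le\#\{i>b_l:\text{ customer $i$ is not $l$-confident}\}.
\end{equation}
\end{thm}
\begin{proof}
Suppose that an $l$-confident customer $i$ chooses, with positive probability, a table $j$ that raises $d_l$. By Lemma \ref{lem_dist} there are two cases.
\begin{itemize}
\item He takes a low seat, whose value is at most $\lambda_l-\delta_l$. Let $\mathbf a$ be an equilibrium grouping of state $l$. Then (\ref{eq_room}) holds because $\sum_ja_j=N$, and $\phi(l)\ge\lambda_l$.
\item He takes a marginal seat when at least $N-H$ marginal seats are already occupied. Let $a_k$ be the number of high seats of table $k$. At least $H-(i-1-(N-H))=N-i+1$ high seats are vacant, so (\ref{eq_room}) holds, and $\phi(l)\ge\lambda_l+\delta_l$.
\end{itemize}
Later arrivals cannot raise his utility. In both cases it is therefore at most $\phi(l)-\delta_l$ in state $l$. In a state $w\ne l$ it is at most $\phi(w)+\omega_w$. His expected utility from table $j$ is thus at most
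\[
\sum_wg_{i,w}\phi(w)-\delta_lg_{i,l}+\sum_{w\ne l}\omega_wg_{i,w}<\sum_wg_{i,w}\phi(w),
\]
which contradicts Lemma \ref{lem_secure}.

After $b_l$ customers the grouping is at most $\n^*$ at every table, so $d_l=0$. Each later customer adds at most one, and adds nothing if he is $l$-confident. This gives (\ref{eq_main}).
\end{proof}

With perfect signals every customer is $\theta$-confident. Hence every subgame perfect equilibrium ends in an equilibrium grouping, even in the presence of ties. This contains \cite[Theorem 5]{wcl}.

The threshold (\ref{eq_conf}) is sharp for every $N$ and $K$. Take two states, uninformative signals, numbers $\delta,\omega>0$, and for $j\ne1$
\begin{align*}
u_1(1,m)&=\delta(N+1-m),& u_j(1,m)&=\delta(1-m),\\
u_1(2,m)&=\omega(N-m)/N,& u_j(2,m)&=\omega(N+1-m)/N.
\end{align*}
Then $\delta_1=\delta$ and $\omega_2=\omega$, and the only equilibrium grouping of state $1$ is $(N,0,\dots,0)$. If all his predecessors are at table $1$, the last customer expects $\delta g_{0,1}$ there and $\omega g_{0,2}$ elsewhere. So no equilibrium reaches this grouping when (\ref{eq_conf}) is strictly reversed, and some equilibrium misses it when the two sides are equal.

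\subsection{Conditionally Independent Signals}
\begin{cor}\label{cor_iid}
Let the revealed signals be i.i.d.\ with distribution $f(\cdot|\theta)$ given $\theta$, and put $\beta_{lw}=\sum_s\sqrt{f(s|l)f(s|w)}$. In every subgame perfect equilibrium and for every integer $m\ge1$,
\[
\Pr(d_l(\n)\ge m\mid\theta=l)\le\sum_{w\ne l}\sqrt{\frac{\omega_wg_{0,w}}{\delta_lg_{0,l}}}\;\beta_{lw}^{\,b_l+m}.
\]
\end{cor}
\begin{proof}
Condition on $\theta=l$ and let $X_t=\sum_{w\ne l}\sqrt{\omega_wg_{t,w}/(\delta_lg_{t,l})}$. A new signal $s$ multiplies the term of $w$ by $\sqrt{f(s|w)/f(s|l)}$, whose mean is $\beta_{lw}\le1$. So $X_t$ is a nonnegative supermartingale, and $X_t\ge1$ whenever $t$ is not $l$-confident. For $0\le i\le T$, the maximal inequality gives
\begin{equation}\label{eq_ville}
\Pr(\text{some } t\ge T\text{ is not $l$-confident}\mid\theta=l,s_1,\dots,s_i)\le\sum_{w\ne l}\sqrt{\frac{\omega_wg_{i,w}}{\delta_lg_{i,l}}}\;\beta_{lw}^{\,T-i}.
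\end{equation}
By (\ref{eq_main}), $d_l(\n)\ge m$ requires such a customer $t\ge b_l+m$. Take $i=0$.
\end{proof}

For example, let $U=R/n$ with fixed positive rational sizes, and let different states have different signal distributions. Then $1/\delta_l=O(N^2)$, each $\beta_{lw}$ is below one, and $b_l$ grows linearly by (\ref{eq_round}). The final grouping is therefore \emph{exactly} an equilibrium grouping of the true state, except with probability exponentially small in $N$.

\section{Hidden Signal Model: How Crowding Sustains Learning}\label{sec_hid}
We now let customer $i$ see only his own signal and the earlier choices $x^{i-1}=(x_1,\dots,x_{i-1})$. Signals are i.i.d.\ with distribution $f(\cdot|\theta)$ given $\theta$, and each $s\in S$ is possible in some state. The customer selects table $k$ with probability $\sigma_i(k|x^{i-1},s_i)$. With probability $\varepsilon\in(0,1)$, independently of everything else, he \emph{trembles} and is seated at a uniformly random table instead. The others observe only where he sits. Trembles carry no information about the state.

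An \emph{equilibrium} in this section is a Bayesian Nash equilibrium of this finite game, so one exists. Every pair $(x^{i-1},s_i)$ has positive probability. Hence every table selected with positive probability maximizes the expected utility of being seated there.

\begin{dfn}
The equilibrium shares of a regular restaurant are \emph{estimable} if there are real numbers $t_k(s)$ such that $\sum_sf(s|l)t_k(s)=y_k^*(l)$ for all $k$ and $l$.
\end{dfn}

If $f(\cdot|1),\dots,f(\cdot|L)$ are linearly independent, the shares of every regular restaurant are estimable. For two states it is enough that the two distributions differ.

Fix a regular restaurant and an equilibrium. We drop the factor $\kappa_N$, which does not affect choices. The letter $C$ denotes positive constants that depend only on $K$, $L$, $v$ and $f$.

\subsection{Every Table Attracts a Crowd}
\begin{lem}\label{lem_crowd}
There is $\zeta\in(0,1/2)$, depending only on $v$, such that with probability one $n_k+Y+1>5\zeta N$ for every $k$, where $Y$ is the number of customers who tremble.
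\end{lem}
\begin{proof}
Let $\underline v(y)$ and $\overline v(y)$ be the minimum and maximum of $v_j(l,y)$ over $j$ and $l$. Put $z_K=1$. Since $\underline v(y)\to\infty$ as $y\to0$, we can choose, for $t=K,\dots,1$, a number $z_{t-1}\in(0,z_t/2]$ with $\underline v(z_{t-1})>\overline v(z_t/2)$. Let $\zeta=z_0/5$.

Call a choice deliberate if it is not a tremble. List the deliberately chosen tables as $j_1,\dots,j_J$ by the time of their last deliberate choice, latest first. Let $c_t$ be the number of deliberate choices of $j_t$, and put $F_t=n_k+Y+1+c_1+\dots+c_t$. Suppose that $F_0\le z_0N$. We show by induction that $F_t\le z_tN$.

Let $i$ be the last customer to choose $j_t$ deliberately. Each of his successors either trembles or deliberately chooses one of $j_1,\dots,j_{t-1}$. Hence $n_{i,k}+1+(N-i)\le F_{t-1}\le z_{t-1}N$. So table $k$ would give him at least $\underline v(z_{t-1})$ in every state and every continuation. Table $j_t$ gives him at most $\overline v(c_t/N)$, because $n_{i,j_t}+1\ge c_t$. His choice is optimal, so $\overline v(c_t/N)>\overline v(z_t/2)$. Thus $c_t<z_tN/2$ and $F_t\le z_tN$.

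We obtain $F_J\le N$, whereas $F_J=n_k+1+N$. This contradiction proves the lemma.
\end{proof}

\subsection{Best Responses Averaged Over the Customers}
Define
\[
Z_k=v_k\bigl(\theta,\max(n_k,1)/N\bigr)-\lambda^*(\theta),\qquad \Lambda=\Bigl(\sum_k\E Z_k^2\Bigr)^{1/2},\qquad\eta=(N\varepsilon)^{-1/2}.
\]
The probabilities that customer $i$ selects $k$, computed with and without knowledge of the state, are
\[
p_{i,k}=\sum_sf(s|\theta)\sigma_i(k|x^{i-1},s),\qquad P_{i,k}=\E[p_{i,k}\mid x^{i-1}].
\]
Let $e_i=\sum_k|p_{i,k}-P_{i,k}|$. Given $(\theta,x^{i-1})$, he sits at $k$ with probability $(1-\varepsilon)p_{i,k}+\varepsilon/K$. By Pinsker's inequality, the conditional mutual information $I(\theta;x_i\mid x^{i-1})$ is at least $(1-\varepsilon)^2\E e_i^2/2$. These informations sum to $I(\theta;x^N)\le\ln L$. So for $\varepsilon\le1/2$,
\begin{equation}\label{eq_entropy}
\sum_i\E e_i^2\le8\ln L .
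\end{equation}

The next lemma says that, on average, a table in use is nearly optimal for the holder of \emph{every} signal, including signals at which it is not selected.

\begin{lem}\label{lem_avg}
Let $\varepsilon\le1/2$. Fix tables $j,k$ and a signal $s$. Let each $\alpha_i$ be a function of $x^{i-1}$ with $0\le\alpha_i\le P_{i,k}$. Then
\[
\E\Bigl[f(s|\theta)(Z_j-Z_k)\sum_i\alpha_i\Bigr]\le CN\eta\Lambda .
\]
\end{lem}
\begin{proof}
We first bound the influence of single customers. For each table $a$, let
\[
M_{i,a}=\E[Z_a\mid\theta,x^i],\qquad W_{i,a}=\E[Z_a\mid\theta,x^{i-1},x_i=a],
\]
and put $D_i=\max_a|W_{i,a}-M_{i-1,a}|$. Both $W_{i,a}$ and $D_i$ are functions of $(\theta,x^{i-1})$. Given this pair, $x_i=a$ has probability at least $\varepsilon/K$, and then $M_{i,a}=W_{i,a}$. Since martingale increments are orthogonal,
\begin{equation}\label{eq_impact}
\sum_i\E D_i^2\le\frac K\varepsilon\sum_a\sum_i\E(M_{i,a}-M_{i-1,a})^2\le\frac K\varepsilon\Lambda^2 .
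\end{equation}
By the Cauchy--Schwarz inequality, $\sum_i\E D_i\le\sqrt K\,N\eta\Lambda$.

Next we use optimality. Let $V_{i,a}(s')=\E[f(s'|\theta)W_{i,a}\mid x^{i-1}]$. Given $(\theta,x^i)$, later play is independent of $s_i$ and of whether $i$ trembled. So when $s_i=s'$, the expected utility of being seated at $a$ is an increasing affine function of $V_{i,a}(s')$, with coefficients that do not depend on $a$. The customer therefore selects only maximizers of $V_{i,a}(s')$, and
\[
\sum_{s'}\max_aV_{i,a}(s')=\sum_{s',a}\sigma_i(a|x^{i-1},s')V_{i,a}(s')=\E\Bigl[\sum_ap_{i,a}W_{i,a}\Bigm|x^{i-1}\Bigr].
\]
Also $\sum_{s'}V_{i,a}(s')=\E[W_{i,a}\mid x^{i-1}]$ and $\sum_aP_{i,a}=1$. Hence
\begin{equation}\label{eq_rho}
\rho_i:=\sum_{a,s'}P_{i,a}\Bigl(\max_{a'}V_{i,a'}(s')-V_{i,a}(s')\Bigr)=\E\Bigl[\sum_a(p_{i,a}-P_{i,a})W_{i,a}\Bigm|x^{i-1}\Bigr].
\end{equation}
We have $\max_a|W_{i,a}|\le\max_a|M_{i-1,a}|+D_i$. With (\ref{eq_impact}) this gives
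\[
\sum_i\E\max_aW_{i,a}^2\le2(N+K/\varepsilon)\Lambda^2\le C(N\eta\Lambda)^2.
\]
The last expression in (\ref{eq_rho}), together with (\ref{eq_entropy}) and Cauchy--Schwarz, now yields $\sum_i\E\rho_i\le CN\eta\Lambda$.

Every term in the sum defining $\rho_i$ is nonnegative, so $\alpha_i(V_{i,j}(s)-V_{i,k}(s))\le\rho_i$. Taking expectations and replacing $W_{i,a}$ by $M_{i-1,a}$, we get
\[
\E\bigl[\alpha_if(s|\theta)(M_{i-1,j}-M_{i-1,k})\bigr]\le\E\rho_i+2\E D_i .
\]
The factor $\alpha_if(s|\theta)$ is a function of $(\theta,x^{i-1})$, so the left side equals $\E[\alpha_if(s|\theta)(Z_j-Z_k)]$. Summing over $i$ completes the proof.
\end{proof}

\subsection{Convergence to the Equilibrium Shares}
\begin{thm}\label{thm_hidden}
Consider a regular restaurant with hidden, conditionally i.i.d.\ signals and estimable shares. There are constants $\varepsilon_0>0$ and $C$ such that, for every $N$, every tremble probability $\varepsilon\in(0,\varepsilon_0]$ and every equilibrium,
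\[
\E\Bigl\|\frac{\n}{N}-\y^*(\theta)\Bigr\|_2^2\le\frac{C}{N\varepsilon}.
\]
\end{thm}
\begin{proof}
Take $\varepsilon_0=\zeta$ from Lemma \ref{lem_crowd}. Write $\y=\n/N$, $\y^*=\y^*(\theta)$ and $\Gamma=(\E\|\y-\y^*\|_2^2)^{1/2}$. Since $\Gamma^2\le2$, we may assume that $N\ge1/\zeta$ and that $N\ge2/y_k^*(l)$ for all $k,l$. Let $G$ be the event $Y\le2\zeta N$. Hoeffding's inequality gives $\Pr(G^c)\le e^{-2\zeta^2N}$. On $G$, Lemma \ref{lem_crowd} gives $y_k\ge2\zeta$ for all $k$.

The functions $v_k(l,\cdot)$ are Lipschitz on $[2\zeta,1]$, and $|Z_k|$ is bounded by a polynomial in $N$. Moreover, the slope of the chord of $v_k(l,\cdot)$ from $y_k^*(l)$ to $y$ extends to a continuous negative function of $y\in(0,1]$, which tends to $-\infty$ as $y\to0$. It is thus bounded on $[2\zeta,1]$ and bounded away from zero on $(0,1]$. These facts give
\begin{equation}\label{eq_compare}
\Lambda\le C(\Gamma+1/N),\qquad \Gamma^2\le-C\,\E\sum_k(y_k-y_k^*)Z_k .
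\end{equation}
The second inequality also covers $n_k=0$, because $y_k^*-1/N\ge y_k^*/2$.

Let $Q_k=\sum_iP_{i,k}$ and $\xi_k=n_k-(1-\varepsilon)Q_k-\varepsilon N/K$. Then
\[
\xi_k=\sum_i\Bigl(\mathbf 1\{x_i=k\}-(1-\varepsilon)p_{i,k}-\frac\varepsilon K\Bigr)+(1-\varepsilon)\sum_i(p_{i,k}-P_{i,k}).
\]
The first sum consists of bounded martingale differences, and the square of the second is at most $N\sum_ie_i^2$. By (\ref{eq_entropy}), $\E\xi_k^2\le CN$.

We apply Lemma \ref{lem_avg} twice. The first application concerns the early customers of table $k$. Define recursively $\alpha_i=\min(P_{i,k},\zeta N-\alpha_1-\dots-\alpha_{i-1})$, so that
\[
\sum_i\alpha_i=\zeta N-(\zeta N-Q_k)^+.
\]
On $G$ we have $Q_k\ge n_k-\varepsilon N/K-|\xi_k|\ge\zeta N-|\xi_k|$. Hence the second moment of $(\zeta N-Q_k)^+$ is at most $\E\xi_k^2+N^2\Pr(G^c)\le CN$. Lemma \ref{lem_avg} and Cauchy--Schwarz give
\[
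\zeta N\,\E[f(s|\theta)(Z_j-Z_k)]\le CN\eta\Lambda+C\sqrt N\Lambda .
\]
The same holds with $j$ and $k$ exchanged, and $N^{-1/2}\le\eta$. So $|\E[f(s|\theta)(Z_j-Z_k)]|\le C\eta\Lambda$ for all $j,k,s$. By estimability, $y_k^*-\varepsilon/K=\sum_sf(s|\theta)(t_k(s)-\varepsilon/K)$. It follows that
\begin{equation}\label{eq_early}
\bigl|\E[(y_k^*-\varepsilon/K)(Z_1-Z_k)]\bigr|\le C\eta\Lambda .
\end{equation}

The second application concerns all customers. Take $\alpha_i=P_{i,k}$ and $j=1$, sum over $s$ and $k$, and multiply by $(1-\varepsilon)/N$. Since $(1-\varepsilon)Q_k/N=y_k-\varepsilon/K-\xi_k/N$ and $\E\xi_k^2\le CN$, we obtain
\begin{equation}\label{eq_all}
\E\sum_k(y_k-\varepsilon/K)(Z_1-Z_k)\le C\eta\Lambda .
\end{equation}

By (\ref{eq_early}) and (\ref{eq_all}), $\E\sum_k(y_k-y_k^*)(Z_1-Z_k)\le C\eta\Lambda$. The terms with $Z_1$ cancel because $\sum_k(y_k-y_k^*)=0$. Now (\ref{eq_compare}) gives $\Gamma^2\le C\eta(\Gamma+1/N)$. As $1/N\le\eta$, we conclude that $\Gamma\le C\eta$.
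\end{proof}

By (\ref{eq_round}), the expected fraction of misplaced customers is $O((N\varepsilon)^{-1/2})$. The tremble probability may tend to zero with $N$. All that is needed is that the expected number $N\varepsilon$ of trembles grows, however slowly.

\subsection{Necessity of Linear Independence}
\begin{thm}\label{thm_converse}
Fix the prior, and suppose that $f(\cdot|1),\dots,f(\cdot|L)$ are linearly dependent. There are a two-table restaurant with $U=R/n$ and positive sizes, and a constant $c>0$, such that for every $N$ and $\varepsilon\in(0,1)$ some equilibrium of the hidden signal game has $\E\|\n/N-\y^*(\theta)\|_2^2\ge c$.
\end{thm}
\begin{proof}
Choose numbers $\gamma_l$, not all zero, with $\sum_l\gamma_lf(s|l)=0$ for all $s$ and $|\gamma_l|<g_{0,l}$. Put $R_1(l)=1+\gamma_l/g_{0,l}$ and $R_2(l)=1-\gamma_l/g_{0,l}$. Then $\E[R_j(\theta)\mid s_i]=1$ for both tables.

Let the customers ignore their signals and play an equilibrium of the game with trembles and two tables of known size $1$. All choices are then independent of the state and the signals. Whatever his signal, a customer's expected utility from each table is the same as in that game, so this is an equilibrium.

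Since $\n$ is independent of $\theta$, the mean square error is at least the variance of $y_1^*(\theta)=R_1(\theta)/2$. Summing the relation $\sum_l\gamma_lf(s|l)=0$ over $s$ gives $\sum_l\gamma_l=0$. So the $\gamma_l$ take both signs, and this variance is positive.
\end{proof}

Thus, when $\varepsilon\to0$ and $N\varepsilon\to\infty$, all equilibria of all regular restaurants approach the equilibrium shares if and only if the signal distributions are linearly independent.

\section{Two-Table Restaurant: How Often the Grouping Is Missed}\label{sec_two}
We return to revealed signals without trembles, and analyze the restaurant simulated in \cite{wcl}. There are two equally likely states, and a table is split equally among its customers. In state $l$, table $l$ has size $R$ and the other table has size $R'$. We assume a rational ratio in $(0,1)$ and scale so that $R>R'$ are coprime positive integers. The signals are conditionally independent. Each equals $\theta$ with probability $p\in(1/2,1)$ and equals the other state otherwise. Put $q=1-p$ and $\beta=2\sqrt{pq}<1$.

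Two seats have equal value only if they are seat $Rt$ of the large table and seat $R't$ of the small one, for an integer $t$. They then have ranks $(R+R')t-1$ and $(R+R')t$. We assume that
\begin{equation}\label{eq_mod}
N\not\equiv0,-1\pmod{R+R'},
\end{equation}
so that there is exactly one marginal seat. The equilibrium grouping is then unique, say $(A,B)$ in state $1$ and $(B,A)$ in state $2$. By (\ref{eq_round}), $B=NR'/(R+R')+O(1)$. We take $N$ large, so that $A>B\ge1$. The marginal seat has value $\min(R/A,R'/B)$, and hence $R/A\ne R'/B$. Let $\pi_N=\Pr(d_\theta(\n)>0)$.

\begin{thm}\label{thm_exp}
In this restaurant, fix $R,R',p$ and let $N\to\infty$ subject to (\ref{eq_mod}). Uniformly over subgame perfect equilibria,
\[
\pi_N=\begin{cases}\beta^{\,B+O(\log N)}&\text{if }R/A>R'/B,\\ \beta^{\,2B+O(\log N)}&\text{if }R/A<R'/B.\end{cases}
\]
Every strategy profile, whether an equilibrium or not, has $\pi_N\ge\beta^{\,2B+O(\log N)}$.
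\end{thm}
\begin{proof}
All utilities lie in $[0,R]$, and distinct seat values differ by at least $N^{-2}$. So $\omega_w\le R$ and $\delta_l\ge N^{-2}$. Let $T_0=\lceil c\log N\rceil$, with $c$ so large that $(q/p)^{T_0}\le N^{-6}$ and $\beta^{T_0}\le N^{-6}$.

\emph{Lower bound for all profiles.} After $2B+1$ customers, some table holds more than $B$. This rules out the equilibrium grouping of the state in which that table is small. Given the first $2B+1$ signals, these choices are independent of $\theta$. Each sequence with $B+1$ ones and $B$ twos has probability at least $p^Bq^{B+1}$ in either state. Hence
\[
\pi_N\ge\frac12\binom{2B+1}{B}p^Bq^{B+1}=\beta^{\,2B+O(\log N)} .
\]

\emph{The case $R/A>R'/B$.} The upper bound is Corollary \ref{cor_iid} with $b_l=B$. For the lower bound, let $m=\lceil(B+1)/2\rceil$. Consider the event that the first $T_0$ signals are ones, and the next $2m$ consist of $m$ ones and $m$ twos, with at least as many ones as twos in every prefix. In state $2$ its probability is
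\[
q^{T_0}(pq)^m\frac1{m+1}\binom{2m}{m}=\beta^{\,B+O(\log N)} .
\]
On this event, every customer $i$ with $T_0<i\le T_0+B+1$ has $g_{i,2}\le N^{-6}$. We show by induction that he chooses table $1$.

He finds at most $T_0<B$ customers at table $2$ and at most $T_0+B<A$ at table $1$. So either choice keeps $d_1=0$. A later customer $t$ who is not $1$-confident has $g_{t,2}\ge1/(1+RN^2)$. Beliefs form a martingale, so by the maximal inequality customer $i$ assigns probability $O(N^{-4})$ to the existence of such a $t$. By Theorem \ref{thm_main}, whichever table he takes, he assigns probability $1-O(N^{-4})$ to the event that $\theta=1$ and $\n=(A,B)$. His two expected utilities are therefore $R/A+O(N^{-4})$ and $R'/B+O(N^{-4})$, and he strictly prefers table $1$. Thus table $1$ receives at least $B+1$ customers, and $d_2(\n)>0$.

\emph{The case $R/A<R'/B$.} Only the upper bound remains. We claim that neither table exceeds $B$ during the first $2B-T_0$ moves. By symmetry, it suffices to show that a customer $i\le2B-T_0$ who finds $B$ customers at table $1$ strictly prefers table $2$.

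Let $F$ be the event that $\theta=1$ and some customer $t\ge2B+1$ is not $1$-confident. This event does not depend on any choices. Multiplying (\ref{eq_ville}) by $g_{i,1}$ shows that customer $i$ assigns it probability at most $\sqrt R\,N\beta^{T_0}=O(N^{-5})$.

Seat $B+1$ of table $2$ is low in state $1$, and only a customer $t\ge2B+1$ can now take it. By Lemma \ref{lem_dist} and Theorem \ref{thm_main}, such a customer is not $1$-confident. So if $\theta=1$ and $F$ does not occur, then $n_2\le B$ and $n_1\ge A$ after either choice of customer $i$. Table $1$ then gives him at most $R/A$, and table $2$ gives him at least $R'/B$.

If $\theta=2$, table $1$ gives him at most $R'/(B+1)$, the value of a low seat. Table $2$ gives him at least the marginal value $R/A$, because $n_2\le N-B=A$. Outside $F$, table $2$ is therefore better by at least $N^{-2}$ in both states. Its expected advantage is at least $N^{-2}-O(N^{-5})>0$, which proves the claim.

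After $2B-T_0$ moves we thus have $d_1=d_2=0$. By Theorem \ref{thm_main}, $d_\theta(\n)>0$ requires a later customer who is not $\theta$-confident. By (\ref{eq_ville}) with $i=0$, this has probability $O(N\beta^{2B-T_0})$.
\end{proof}

The sizes $100$ and $40$ used in \cite{wcl} correspond to $R=5$ and $R'=2$. Up to factors polynomial in $N$, the probability of missing the equilibrium grouping is $\beta^{2N/7}$ when $N\equiv3\pmod7$, and $\beta^{4N/7}$ when $N\equiv1,2,4,5\pmod7$. In the first case customers rush to the table they believe to be large. In the second they begin with the seats that are right in both states, which doubles the time available for learning.

\section{Conclusion}\label{sec_con}
The equilibrium grouping of the Chinese restaurant game does not require perfect signals. With revealed signals, only customers who fail the sharp threshold (\ref{eq_conf}) can move the restaurant away from it. With hidden, conditionally i.i.d.\ signals and a growing expected number of rare trembles, every equilibrium of a regular restaurant approaches the correct shares, provided that the signal distributions are linearly independent.

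Our proofs use the fact that customers at one table receive the same utility, so they do not cover player-specific utilities. We have not determined whether the rate in Theorem \ref{thm_hidden} is optimal, or whether convergence holds for sequential equilibria without trembles.

\end{document}
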